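# Utility and Stability of Networks with Queue-Dependent Dynamics: A Universal Fluid-Scale Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Greedy Primal-Dual (GPD) algorithm asymptotically maximizes the utility of a queueing network subject to stability, provided each control is adequately described by a fixed drift vector. Priorities, interference and nodes that follow their own rules destroy this property, and they make stability undecidable. We study discrete-time networks with $N$ queues, bounded increments and a finite Markov environment. The dynamics may depend on the queue lengths in any way expressible by finitely many rational linear inequalities.

Our main result is that, if the state can also be moved by unit corrections, then the value of every fluid-scale control problem with a Lipschitz terminal payoff is within $C(\log T/T)^{1/(N+2)}$ of its $T$-step version. The constant $C$ is computable, and no stability or Lyapunov assumption is made.

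There are two consequences. First, if customers may be inserted and removed at a price, the optimal value of a smooth concave utility is computable, and a lookahead version of GPD approaches it with explicitly bounded queues. Under a reachability condition the corrections can be dispensed with. Second, one finite test is passed, for some choice of its parameters, by exactly those networks that have a Lipschitz Foster–Lyapunov function. An example shows that the exponent $N+2$ cannot be lowered below $N/2-1$.

*Key words and phrases:* Queueing networks, Utility maximization, Stability, Fluid limit, Lyapunov function, Computability, Priorities, Uncontrollable nodes

## 1 Introduction

### 1.1 The problem

Stolyar [18] considers a network in which every control acts on the queues and also generates a vector of commodities. The goal is to maximize a concave function $H$ of the average commodity rates while keeping the queues stable. His GPD algorithm achieves this as $\beta\downarrow0$, by choosing in each slot a control $k$ that maximizes

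$$\nabla H(X)\cdot b(k)-\beta Q\cdot\overline{\Delta Q}(k).$$

Here $b(k)$ is the commodity vector, $X$ is its running average, and $\overline{\Delta Q}(k)$ is the drift of the queue vector $Q$ when no queue is short.

Two features of the model make this work. The available controls do not depend on the queues, and any set of nodes can be idled without other effects [18, Section 4.1]. Together they reduce the problem to a convex program over a polyhedron of drifts.

Many networks lack these features. A priority server attends to one class only when another is absent. A radio interferes with its neighbors only when it has packets. A legacy node cannot be told to idle, and may route by comparing queue lengths. No general convex program is known for such networks, and there is a serious obstacle to finding one. They can simulate counter machines, so their stability is undecidable and their fluid limits cannot be computed [10, 11].

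We show that the obstacle disappears when single customers can be removed or inserted, and these *corrections* are accounted for. A controller makes corrections by dropping packets or adding dummy ones. In a stability analysis, corrections are faults that the network should tolerate.

### 1.2 Informal description of the algorithm and results

The *Lookahead GPD* algorithm works in frames of $T$ slots. In each frame it uses the plan that maximizes

$$E\Big[\nabla H(X)\cdot(\text{commodities})-L\,(\text{corrections}+\text{final backlog})\Big],$$

where $L$ is the price of a correction. It then clears the network and updates $X$ as GPD does.

A soft argument shows that long frames are eventually good. It does not say how long they must be, and the undecidability results suggest that no computable length suffices. We prove the following for networks with bounded increments whose dynamics are determined by finitely many rational linear inequalities.

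(I) *One scale determines all larger ones* (Theorem 1). If the state can be steered by unit moves, then fluid-scaled control problems with Lipschitz payoff and horizons $T\le T'$ have values that differ by at most $C(\log T/T)^{1/(N+2)}$. The constant depends only on dimensions and on a bound for the size of the data. It does not depend on the transition probabilities.

(II) *Utility* (Theorems 2 and 3). With priced corrections and smooth concave $H$, Lookahead GPD comes within $\epsilon$ of the optimal utility using queues of size $O(\epsilon^{-(N+2)}\log(1/\epsilon))$. The optimal utility is computable from computable data. Corrections are unnecessary if the controls can move the queues between any two values in time proportional to the distance. In the model of [18] without the idling assumption, it suffices that they can empty the network in such time.

(III) *Stability* (Theorem 4). A network has a Lipschitz Foster–Lyapunov function if and only if it passes a certain finite test for some choice of parameters. For rational data there is therefore one algorithm that halts on exactly these networks.

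(IV) *The exponent must be linear in $N$* (Theorem 5). For each $n$ there is a fixed deterministic network with $2n+2$ queues in which every $\epsilon$-optimal policy has mean backlog of order at least $\epsilon^{-n}$.

### 1.3 Discussion

When a static convex program describes the network and has a strictly feasible point, backlog $O(1/\epsilon)$ suffices for accuracy $\epsilon$; see, for example, [12]. The closest work beyond that setting is by Liang and Modiano [14]. They allow uncontrollable nodes with arbitrary queue-dependent behavior, and they assume stabilizability and a reachability condition like the one in (II). They prove a drop rate inversely proportional to the truncation level, with an unspecified network-dependent constant. Liu, Xie and Modiano [15] obtain exponentially small truncation errors, assuming a known stabilizing policy and suitable Lyapunov functions. Both papers also learn unknown dynamics, which we do not attempt. Our error bound is available in advance and needs no stabilizability assumption. For mean-payoff optimization with a single counter, see [4].

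Stability is usually proved through a fluid model [17, 5], through a search in a parametric family of Lyapunov functions [13], or through the induced chains of [9]. The test in (III) presupposes no form for the Lyapunov function and no knowledge of stationary distributions. Constructing a Lyapunov function from fluid stability is a familiar step [7]. What is new is that a computation at one scale suffices. The idea that perturbations can restore semi-decidability appears in [2] for Turing machines and hybrid systems.

Our induction treats a direction in which the state is far from every boundary as unconstrained. This device underlies induced chains [9] and Rackoff's bound for vector addition systems [16]. Dupuis and Ellis [6] combine a communication condition with subadditivity to obtain large deviation limits for a similar class of systems, without a rate. Rates for subadditive limits in translation-invariant settings are studied in [1]. Lemma 7 is a version of the cap lemma of [8], and the treatment of nonlinear $H$ is the usual Frank–Wolfe argument, as in [19].

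**Remark 1.** *Some ability to steer is necessary.* A counter machine is a network with one control in each state. Pay it one unit per slot after it halts. Without corrections, its utility is 1 if it halts and 0 otherwise, so the utility cannot be approximated by an algorithm.

**Remark 2.** *What is not claimed.* Lookahead GPD is centralized, and its cost is exponential in $N$. We have not optimized the constants. The stability test need not halt on a network without a Lipschitz Lyapunov function. The best exponent, which lies between $N/2-1$ and $N+2$ for even $N\ge4$, remains open.

### 1.4 Applications

The model includes slotted multiclass networks with static priorities, random access with interacting queues, coupled processors, blocking and assembly. It also includes networks in which some or all nodes run threshold rules, join-the-shortest-queue, longest-queue-first or MaxWeight with rational data. It does not include rules that depend on the order of customers within a queue.

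### 1.5 Layout of the rest of the paper

Section 2 fixes notation. Section 3 proves the fluid-scale estimate for an abstract controlled walk and is the core of the paper. Section 4 treats utility maximization. Section 5 contains the stability test and the lower bound. A geometric lemma is proved in the Appendix.

## 2 Basic Notation

We write $|q|$ for the $\ell_1$ norm of a queue vector, $\|z\|$ for the Euclidean norm, and $\rho(z,V)$ for the Euclidean distance from $z$ to a set $V$. Integer parts and positive parts are taken coordinatewise. For an integer $d\ge0$ and real $T\ge1$, put

$$\epsilon_d(T)=\Big(\frac{1+\log T}{T}\Big)^{1/(d+2)},\qquad e_d(T)=T\epsilon_d(T).$$

The function $\epsilon_d$ is decreasing, and $1\le e_0(T)\le e_d(T)\le T$. For integer $T$ and $1/T\le\theta\le1$,

$$\sum_{j\ge0}\epsilon_d(2^jT)\le C\epsilon_d(T),\qquad \sum_{t=1}^T\epsilon_d(t)\le2e_d(T),\qquad e_d(\theta T)\le\sqrt\theta\,e_d(T). \tag{1}$$

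The exponent is chosen so that, for $d\ge1$ and integer $T$,

$$\epsilon_{d-1}\big(\lceil e_d(T)\rceil\big)\le\Big(\frac{1+\log T}{e_d(T)}\Big)^{1/(d+1)}=\epsilon_d(T). \tag{2}$$

The letter $C$ denotes constants that may change from line to line. In Sections 3 and 4 they depend only on the parameters named there, and they can be computed by following the proofs. Policies may be randomized and may use the whole history.

## 3 Steerable Walks: The Fluid-Scale Estimate

### 3.1 Definition

Fix integers $d\ge0$, $D\ge1$, $c\ge1$ and a finite set $M$ of modes. A state is a pair $s=(q,m)\in Z^d\times M$. Put $|s-s'|=|q-q'|+1\{m\ne m'\}$. Fix a state $o=(0,m_0)$ and write $|s|=|s-o|$.

A *test* is a vector $a\in Z^d$ with $|a|\le c$. The *signature* of $q$ is the list of the numbers $a\cdot q$, truncated to $[-c,c]$, over all tests. Any finite family of rational linear inequalities in $q$ is decided by the signature once $c$ is large enough.

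A *control* is a finitely supported law of a triple $(\xi,\zeta,m')\in Z^d\times R^D\times M$ with $|\xi|\le c$, $\|\zeta\|\le c$ and $\zeta_1=1$. Applying it moves the state to $(q+\xi,m')$ and produces the *output* $\zeta$.

A *steerable walk of type* $(d,D,c)$ assigns a finite nonempty set of controls to each state, subject to two conditions.

**(W1)** The set depends only on the mode and on the signature of $q$.

**(W2)** For each mode $m$ there are deterministic *steering controls*, available at $(q,m)$ for every $q$. With these controls, any $s'$ can be reached from any $s$ in at most $c|s-s'|$ steps.

We denote the state after $t$ steps by $S(t)=(Q(t),m(t))$ and the cumulative output by $Z(t)$. Thus $Z_1(t)=t$. In this section constants depend only on $(d,D,c)$.

A *cycle* is a policy started at $o$, together with a stopping time $\tau$ such that $S(\tau)=o$ and $0<E\tau<\infty$. The *rate region* $V$ is the closure of the set of vectors $EZ(\tau)/E\tau$ over all cycles. It is nonempty and compact. Randomizing between cycles shows that it is convex. Let $\sigma(w)=\max_{v\in V}w\cdot v$.

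### 3.2 Main Result

Let $\varphi(y,z)$ be a function on $R^d\times R^D$ that is 1-Lipschitz for the norm $|y|+\|z\|$. For $x\in R^d$ define

$$F_T(x,m)=\max E\,\varphi\big(Q(T)/T,\;Z(T)/T\big),$$

where the maximum is over policies started at $(\lfloor Tx\rfloor,m)$.

**Theorem 1.** *There is a constant $C$, computable from $(d,D,c)$, such that every steerable walk of that type has the following properties.*

*(i) For all $\varphi$ as above, all $x,m,m'$ and all integers $T'\ge T\ge1$,*

$$|F_{T'}(x,m')-F_T(x,m)|\le C\epsilon_d(T).$$

*(ii) For every $v\in V$, every mode $m$ and every integer $T\ge1$, some policy started at $(0,m)$ satisfies*

$$E\big[\,|Q(T)|+\|Z(T)-Tv\|\,\big]\le Ce_d(T).$$

In particular $F_T$ converges, uniformly in $x$ and $\varphi$, at a known rate.

### 3.3 Preliminary Observations

We measure how well the walk can be made to go from $x$ to $y$ with output $z$ by

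$$\Gamma(x,y,z)=\inf E\big[\,|Q(0)-x|+|Q(n)-y|+\|Z(n)-z\|\,\big]. \tag{3}$$

The infimum is over deterministic initial states, deterministic horizons $n\ge0$, and policies. The function $\Gamma$ is 1-Lipschitz in each argument. Taking $n=0$ gives

$$\Gamma(x,y,z)\le2d+|x-y|+\|z\|. \tag{4}$$

**Lemma 1.** *Let $J\ge1$, $x^0,\dots,x^J\in R^d$ and $z^1,\dots,z^J\in R^D$. Put $z=\sum_jz^j$ and $g=\sum_j\big(1+\Gamma(x^{j-1},x^j,z^j)\big)$. For every initial state $(q,m)$ and every $n\ge0$, some policy satisfies*

$$E\big[\,|Q(n)-x^J|+\|Z(n)-z\|\,\big]\le C\big(g+|q-x^0|+|n-z_1|\big).$$

*Moreover, $\Gamma(x^0,x^J,z)\le Cg$. The constants do not depend on $J$.*

**Proof.** For each $j$ choose an initial state $s^j$, a horizon $n^j$ and a policy that come within 1 of the infimum in (3). Steer to $s^1$, run the first policy for $n^1$ steps, steer to $s^2$, and so on. The total steering time $\Theta$ satisfies $E\Theta\le c(|q-x^0|+2g)$.

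At the finishing time $\tau$, the expected error in position and output is at most $g+cE\Theta$. Since $Z_1(\tau)=\tau$, this also bounds $E|\tau-z_1|$. Observe the walk at time $n$ instead, continuing arbitrarily if $\tau<n$. This changes the error by at most $2c|\tau-n|$, which proves the first claim.

For the second, take $q=\lfloor x^0\rfloor$ and $n=\sum_jn^j$, so that $|n-z_1|\le g$. ∎

Put $\lambda=2c^2$. For $\|w\|\le1$ and $\mu\in\{\lambda,\lambda+1\}$, let

$$u_n^\mu(s)=\max E_s\big[w\cdot Z(n)-\mu|S(n)|\big].$$

A run from $o$ becomes a cycle after at most $c|S(n)|$ further steering steps. Each of them changes $w\cdot Z(t)-\sigma(w)t$ by at most $2c$. Hence

$$u_n^\lambda(o)\le n\sigma(w). \tag{5}$$

Let $\pi_n^w$ be a policy attaining $u_n^{\lambda+1}(o)$, and define the *deficit*

$$\delta_n=\delta_n(w)=n\sigma(w)-u_n^{\lambda+1}(o).$$

Then $0\le\delta_n\le Cn$. Comparing with (5) shows that under $\pi_n^w$

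$$E|S(n)|\le\delta_n,\qquad E\,w\cdot Z(n)\ge n\sigma(w)-\delta_n. \tag{6}$$

If a cycle is repeated independently, then $Z(n)/n\to EZ(\tau)/E\tau$ and $|S(n)|/n\to0$ almost surely. By bounded convergence,

$$\delta_n/n\to0. \tag{7}$$

This argument gives no rate.

**Lemma 2.** *For every initial state, policy and $T\ge1$, the following holds with probability at least $1-1/T$. For all $0\le r\le t\le T$, all $\|w\|\le1$ and both values of $\mu$,*

$$w\cdot(Z(t)-Z(r))-\mu|S(t)|\le u^\mu_{t-r}(o)+C\big(|Q(r)|+e_0(T)\big), \tag{8}$$

*and consequently*

$$\rho\big(Z(t)-Z(r),\,(t-r)V\big)\le C\big(|Q(r)|+|Q(t)|+e_0(T)\big). \tag{9}$$

*Under $\pi_T^w$, with probability at least $1-1/T$,*

$$w\cdot Z(T)-(\lambda+1)|S(T)|\ge T\sigma(w)-\delta_T-Ce_0(T). \tag{10}$$

**Proof.** We omit the superscript $\mu$. The dynamic programming operator is nonexpansive in the supremum norm, so $|u_{n+1}-u_n|\le\sup|u_1-u_0|\le C$. If $|s-s'|=1$, steering gives $u_{n+j}(s)\ge u_n(s')-cj$ for some $j\le c$. Thus the functions $u_n$ are $C$-Lipschitz, uniformly in $n$ and $w$.

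Fix $r,t,w,\mu$. The process $w\cdot Z(i)+u_{t-i}(S(i))$, $r\le i\le t$, is a supermartingale with increments bounded by $C$. By the Azuma–Hoeffding inequality, it rises by more than $C'e_0(T)$ with probability at most $(eT)^{-C'^2/2C^2}$.

Take a union bound over $r,t,\mu$ and over a $1/T$-net of the unit ball with at most $(3T)^D$ points. Both sides of (8) are $cT$-Lipschitz in $w$, so (8) follows for large $C'$. Inequality (9) follows from (8) and (5) by maximizing over $w$. Under $\pi_T^w$ the process with $r=0$, $t=T$, $\mu=\lambda+1$ is a martingale, which gives (10). ∎

### 3.4 Proof of Theorem 1

For a run of the walk and $\theta\in[1/2,2]$, write

$$\Gamma_\theta[r,t]=\Gamma\big(\theta Q(r),\,\theta Q(t),\,\theta(Z(t)-Z(r))\big).$$

We prove the following statement by induction on $d$, for all $D$ and $c$ at once.

**($B_d$)** *For every initial state, policy, $T\ge1$ and $\theta\in[1/2,2]$, we have $E\,\Gamma_\theta[0,T]\le Ce_d(T)$.*

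It says that what happens at one scale, even by chance, can be reproduced deliberately at a neighboring scale.

The plan is as follows. Far from the origin the walk has one dimension fewer, so those parts of a path can be rescaled by induction (Lemma 3). Halving the middle part of an optimal path then gives a rate in (7) (Lemma 4). That rate lets us produce any output vector in $V$ (Lemma 5). This in turn replaces the whole stretch of a path between its first and last visits near the origin.

Assume from now on that $d=0$ or that $(B_{d-1})$ holds. Given $T$, put $\ell=\lceil e_d(T)\rceil$. The *grid times* are the multiples of $\ell$ in $[0,T)$. They divide $[0,T]$ into *blocks*.

A test $a$ is *active* at a grid time $t$ if $|a\cdot Q(t)|\le8c^2\ell$. Call $t$ *low* if the active tests span $R^d$, and *high* otherwise. By Cramer's rule, $|Q(t)|\le C\ell$ at low times. If $d=0$, all grid times are low.

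**Lemma 3.** *For every initial state, policy and $\theta\in[1/2,2]$, there is a random variable $G$ with $EG\le Ce_d(T)$ and the following property. If $r=t$, or if $[r,t]$ is a union of blocks all of which, except possibly the first, start at high times, then $\Gamma_\theta[r,t]\le G$.*

**Proof.** Condition on the history up to a high time $t$, and let $n\le\ell$ be the length of its block. There is a basis of $Z^d$ whose last vector is orthogonal to all active tests. Since there are finitely many sets of tests, we fix these bases in advance. The changes of coordinates and their inverses then have norm at most $C$. In the new coordinates write $q=(\tilde q,q_*)\in Z^{d-1}\times Z$. Active tests depend only on $\tilde q$.

Define a *reduced walk* with state $(\tilde q,m)$ and output $(\zeta,\xi_*)$. To specify its controls at $(\tilde q,m)$, form a list as follows. For an active test, enter its truncated value at $\tilde q$. For an inactive test $a$, enter the frozen value $c\,\mathrm{sign}(a\cdot Q(t))$. If the list is a signature, use the original controls for that signature and mode, written in the new coordinates. Otherwise use only the steering controls.

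The reduced walk satisfies (W1) and (W2) with a larger constant. For (W2), lift two reduced states by setting $q_*=0$ and steer between the lifts. So it is steerable of type $(d-1,D+1,c')$, where $c'$ depends only on $d$ and $c$.

One step of the original walk changes $a\cdot q$ by at most $c^2$. For inactive $a$, the number $a\cdot\lfloor\theta Q(t)\rfloor$ has the sign of $a\cdot Q(t)$ and absolute value above $4c^2\ell-c$. Hence, starting from either $Q(t)$ or $\lfloor\theta Q(t)\rfloor$, all inactive tests keep their frozen values for $2\ell$ steps. For that long, runs and policies of the two walks correspond exactly.

The block is therefore a run of the reduced walk. Let $\tilde\Gamma$ be the quantity $\Gamma_\theta$ for that run, computed in the reduced walk. By $(B_{d-1})$, its conditional mean is at most $Ce_{d-1}(\ell)$.

For each realization of the block, apply Lemma 1 in the reduced walk, with $J=1$, horizon $\lfloor\theta n\rfloor$, and initial position the projection of $\lfloor\theta Q(t)\rfloor$. Run the resulting policy in the original walk from $\lfloor\theta Q(t)\rfloor$. The increment of $q_*$ is part of the reduced output, so

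$$\Gamma_\theta[t,t+n]\le C(1+\tilde\Gamma).$$

Now put $G=C\big(\ell+\sum(1+\Gamma_\theta[\text{block}])\big)$, summing over the blocks that start at high times. Lemma 1 and (4) give the required property. There are at most $2T/\ell$ blocks, so (2) gives

$$EG\le C\ell+CT\epsilon_{d-1}(\ell)\le Ce_d(T).\qquad∎$$

**Lemma 4.** *For all $n\ge1$ and $\|w\|\le1$, we have $\delta_n(w)\le Ce_d(n)$.*

**Proof.** Write $u_j=u_j^{\lambda+1}(o)$, $\sigma=\sigma(w)$ and $\gamma(n)=\min_{1\le j\le n}\delta_j/j$. Then $0\le\gamma(n)\le C$ and

$$u_j\le j(\sigma-\gamma(n)),\qquad0\le j\le n. \tag{11}$$

Let $n<T\le2n$ and run $\pi_T^w$ from $o$. Time 0 is low. Let $r$ be the last low time not exceeding $n$. Let $t$ be the first low time exceeding $n$, or $t=T$ if there is none. Each of $r$, $T-t$ and $j=\lfloor(t-r)/2\rfloor$ is at most $n$.

By Lemma 3, $\Gamma_{1/2}[r,t]\le G$. Also $|Q(r)|\le C\ell$. Lemma 1, applied from $o$ with horizon $j$, therefore gives for every realization

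$$w\cdot(Z(t)-Z(r))-(\lambda+1)|S(t)|\le2u_j+C(G+\ell).$$

The event (8) covers all pairs of times, so it applies although $r$ is not a stopping time. On this event $w\cdot Z(r)\le u_r+C\ell$. If $t<T$, then $|S(t)|\le C\ell$, and on the same event

$$w\cdot(Z(T)-Z(t))-(\lambda+1)|S(T)|\le u_{T-t}+C\ell.$$

Add these inequalities and use (11). Whether or not $t=T$, we obtain

$$w\cdot Z(T)-(\lambda+1)|S(T)|\le T(\sigma-\gamma(n))+C(G+\ell).$$

Off the event, which happens with probability at most $1/T$, this holds with an extra term $CT$. Taking expectations gives $\delta_T\ge T\gamma(n)-Ce_d(T)$.

Consequently $\gamma(2n)\ge\gamma(n)-C\epsilon_d(n)$. Iterating, and using (1) and (7), we get

$$\gamma(n)\le C\epsilon_d(n).$$

It remains to pass from the best horizon up to $n$ to the horizon $n$ itself. For every $t\ge1$ there is $j\in\{1,\dots,t\}$ with

$$\delta_j\le Cj\epsilon_d(t)\le C\sum_{i=t-j+1}^t\epsilon_d(i).$$

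Start with $t=n$ and repeatedly subtract such a $j$. By (1), this yields $n=\sum_in_i$ with $\sum_i\delta_{n_i}\le Ce_d(n)$.

Run the policies $\pi^w_{n_i}$ in succession, steering to $o$ after each. By (6), the total steering time $\Theta$ has mean at most $Ce_d(n)$, and $E\,w\cdot Z(n+\Theta)\ge n\sigma-Ce_d(n)$. At time $n$ the output differs from $Z(n+\Theta)$ by at most $c\Theta$, and $|S(n)|\le(c+1)\Theta$. Hence $u_n\ge n\sigma-Ce_d(n)$. ∎

**Lemma 5.** *Theorem 1(ii) holds in dimension $d$.*

**Proof.** By Lemma 1 we may start at $o$. We construct a policy in stages. A stage begins at $o$ with an integer remaining time $t\ge D+1$ and a target rate $v\in V$. Put $n=\lfloor t/(D+1)\rfloor$.

Suppose we run $\pi_n^w$ for a unit vector $w$ and obtain output $Y$. By Lemmas 2 and 4 and (5), with probability at least $1-2/n$,

$$w\cdot Y-(\lambda+1)|S(n)|\ge n\sigma(w)-Ce_d(n),$$

$$w'\cdot Y-\lambda|S(n)|\le n\sigma(w')+Ce_0(n)\quad\text{for all }\|w'\|\le1.$$

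Taking $w'=w$ gives $|S(n)|\le Ce_d(n)$, and then $\rho(Y,nV)\le Ce_d(n)$. Thus on this event there is $z\in V$ with

$$\|Y/n-z\|\le\eta,\qquad w\cdot z\ge w\cdot v-\eta. \tag{12}$$

Here $\eta=C\epsilon_d(n)$ does not depend on $w$.

Choose $w$ by Lemma 7 of the Appendix, applied to $(V,v,\eta)$. Put $\alpha=n/(t-n)\le1/D$. Then

$$tv-nz=(t-n)\big(v+\alpha(v-z)\big).$$

So (12) and Lemma 7 imply

$$\rho\big(tv-Y,\,(t-n)V\big)\le n\eta+2(t-n)\eta\le Ce_d(n).$$

Off the event, this distance is at most $\|nv-Y\|\le2cn$, and $|S(n)|\le cn+1$.

End the stage by steering to $o$. Start the next one with $t'=t-n$ and with the rate $v'\in V$ that minimizes $\|tv-Y-t'v'\|$. This discrepancy and the steering time both have conditional mean at most $Ce_d(n)$.

Begin with $t=T$ and stop when $t\le D$. Each stage multiplies $t$ by at most $1-1/(2D+2)$. By (1), the bounds $Ce_d(n)$ sum to at most $Ce_d(T)$. The vectors $tv-t'v'$ telescope, so the policy finishes at $o$ at a time $\tau$ with $E\|Z(\tau)-Tv\|\le Ce_d(T)$, where $v$ is the original target. The first coordinate gives $E|\tau-T|\le Ce_d(T)$. Observing the walk at time $T$ completes the proof. ∎

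**Proof of $(B_d)$.** If no grid time is low, then $\Gamma_\theta[0,T]\le G$. Otherwise let $r$ and $t$ be the first and last low times. Lemma 3 gives $\Gamma_\theta[0,r]\le G$ and $\Gamma_\theta[t,T]\le G$.

On the event (9), the vector $Z(t)-Z(r)$ is within $C\ell$ of $(t-r)v$ for some $v\in V$. Both $|Q(r)|$ and $|Q(t)|$ are at most $C\ell$. Lemma 5 and the Lipschitz property of $\Gamma$ give $\Gamma_\theta[r,t]\le Ce_d(T)$. By Lemma 1,

$$\Gamma_\theta[0,T]\le C(G+e_d(T)).$$

Off the event, $\Gamma_\theta[0,T]\le CT$ by (4). Taking expectations proves $(B_d)$. This closes the induction, and Theorem 1(ii) holds for all $d$. ∎

**Proof of Theorem 1(i).** Suppose first that $\theta=T'/T\in[1/2,2]$. Run a policy attaining $F_T(x,m)$. For each realization apply Lemma 1 from $(\lfloor T'x\rfloor,m')$ with horizon $T'$. Since $\varphi$ is 1-Lipschitz,

$$F_{T'}(x,m')\ge\varphi\big(Q(T)/T,Z(T)/T\big)-C\big(1+\Gamma_\theta[0,T]\big)/T'.$$

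By $(B_d)$, $F_{T'}(x,m')\ge F_T(x,m)-C\epsilon_d(T)$. Exchanging the two horizons proves the claim for $T\le T'\le2T$. For larger $T'$, pass through $2T,4T,\dots$ and use (1). ∎

## 4 Utility Maximization subject to Stability

### 4.1 The Network Model

The network has $N$ queues and $N_u$ commodities. Its mode $m(t)$ is an irreducible Markov chain on a finite set $M$, unaffected by the controls, with mean hitting times at most an integer $c\ge1$. The initial state is $(0,m_0)$. In slot $t$ the controller observes $(Q(t),m(t))$ and acts in two steps.

(a) It may replace $Q(t)$ by any $\tilde Q(t)\in Z_+^N$. This counts as $\nu(t)=|\tilde Q(t)-Q(t)|$ *corrections*.

(b) It chooses a control from a finite nonempty set determined by $m(t)$ and the signature of $\tilde Q(t)$. A control is a finitely supported law of a pair $(\xi,b)$ with $|\xi|\le c$ and $\|b\|\le c$, and it must keep the queues in $Z_+^N$. The pair is drawn independently of the mode transition. Then $Q(t+1)=\tilde Q(t)+\xi$, and the commodity vector $b(t)=b$ is generated.

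The utility function $H$ is concave and differentiable on the ball $\|x\|\le c$. Its gradient is bounded by $c$ and is $c$-Lipschitz. A correction has price $L\ge1$.

Let $\bar b(t)$ and $\bar\nu(t)$ be the expected averages of $b$ and $\nu$ over the first $t$ slots. The *utility* and the *mean backlog* of a policy are

$$\liminf_{t\to\infty}\big[H(\bar b(t))-L\bar\nu(t)\big],\qquad\limsup_{t\to\infty}\frac1t\sum_{i<t}E|Q(i)|.$$

A policy is *stable* if its mean backlog is finite. Let $U^*$ be the supremum of the utility over stable policies. In this section constants depend only on $(N,N_u,c,L)$.

The *associated walk* lives on $Z^N\times M$ and has three kinds of steps.

- A *slot* is step (b) together with a mode transition. It is available when $q\ge0$.
- A *unit correction* changes one coordinate of $q$ by $\pm1$.
- A *reset* changes the mode to any prescribed value.

The output of a step is

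$$\big(1,\ 1\{\text{slot}\},\ b,\ 1\{\text{unit correction}\},\ 1\{\text{reset}\}\big),$$

with $b=0$ for the last two kinds. This is a steerable walk of type $(N,N_u+4,c+2)$. Resets are only a tool of the analysis, and the controller cannot make them.

### 4.2 Lookahead GPD Algorithm

Fix positive integers $T,B$ and $\beta\in(0,1]$. A *plan* is a policy for $T$ slots that starts with empty queues and keeps $|\tilde Q|\le B$. Its outcome is

$$Y=\frac1T\sum_{t<T}b(t),\qquad R=\frac1T\Big(\sum_{t<T}\nu(t)+|Q(T)|\Big).$$

**Lookahead GPD algorithm.** *Set $X_0=0$. In frame $j$, given the current mode, use a plan that maximizes*

$$E\big[\nabla H(X_j)\cdot Y-LR\big]. \tag{13}$$

*Let $(Y_j,R_j)$ be its outcome. Remove the remaining customers, and set $X_{j+1}=X_j+\beta(Y_j-X_j)$.*

Maximizing (13) is a finite dynamic program with $T$ steps.

### 4.3 Asymptotic Optimality and Computability

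Let $U_{T,B}$ be the maximum of $H(EY)-L\,ER$ over plans started in mode $m_0$. This is a finite concave program in the state-action frequencies.

**Theorem 2.** *There is a constant $C$, computable from $(N,N_u,c,L)$, such that the following holds for every network of Section 4.1, every $T\ge1$ and every $B\ge CT$.*

*(i) Lookahead GPD keeps $|Q(t)|\le B+c$ and has utility at least $U^*-C(\beta+\epsilon_N(T))$.*

*(ii) $|U^*-U_{T,B}|\le C\epsilon_N(T)$.*

*Hence $U^*$ can be computed to any accuracy when the network data are rational and $H$ is computable.*

For linear $H$ and fixed $(N,N_u,c,L)$, accuracy $\epsilon$ takes a number of arithmetic operations polynomial in $1/\epsilon$ and in the size of the network description. Taking $H=0$ shows that the infimum of the correction rates that stabilize a network is computable.

**Lemma 6.** *Let a stable policy have utility $U\ge U^*-1$. There are $x^*$ and $\nu^*\le C$ with $H(x^*)-L\nu^*\ge U$ and the following property. For every $T$, every $B\ge CT$ and every initial mode, some plan satisfies*

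$$E\|Y-x^*\|\le C\epsilon_N(T),\qquad ER\le\nu^*+C\epsilon_N(T).$$

**Proof.** Removing all customers in every slot shows that $U^*\ge H(0)-c^2-Lc$. Hence $\limsup\bar\nu(t)\le C$. By stability there are times $t_i\to\infty$ along which $E|Q(t_i)|$ is bounded and $(\bar b(t_i),\bar\nu(t_i))$ converges. Let $(x^*,\nu^*)$ be the limit.

Running the policy for $t_i$ slots and then steering to $o$ is a cycle of the associated walk. Letting $i\to\infty$ gives

$$v=\frac{(1+\nu^*,\,1,\,x^*,\,\nu^*,\,0)}{1+\nu^*}\in V.$$

Apply Theorem 1(ii) to $v$ with horizon $n=\lceil(1+\nu^*)T\rceil$. We obtain a policy of the walk that makes $T$ slots, commodity $Tx^*$, $T\nu^*$ unit corrections and no resets, and that ends at $q=0$. Each of these statements holds up to an error with mean absolute value at most $Ce_N(T)$.

Imitate this policy in the network. Combine the unit corrections between two slots into one move, which is no larger than their number and ends in $Z_+^N$. Replace a reset by waiting until the mode chain enters the desired mode. While waiting, use arbitrary controls and undo their effect on the queues by corrections. The expected number of waiting slots is at most $Ce_N(T)$, and each costs at most $c$ corrections.

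The imitation lasts $\tau$ slots, with $E|\tau-T|\le Ce_N(T)$. Stop it after $T$ slots, or extend it to $T$ slots without corrections. This changes the commodity by at most $c|\tau-T|$. It increases the sum of corrections and final backlog by at most the same amount. The backlog never exceeds $c(n+T+1)\le CT$. ∎

**Proof of Theorem 2.** Take $U,x^*,\nu^*$ as in Lemma 6. Put $W_j=\nabla H(X_j)\cdot Y_j-LR_j$, and let $\mathcal F_j$ be the history before frame $j$. By Lemma 6 and the choice of the plan,

$$E[W_j\mid\mathcal F_j]\ge\nabla H(X_j)\cdot x^*-L\nu^*-C\epsilon_N(T). \tag{14}$$

Put $\Delta_j=W_j-E[W_j\mid\mathcal F_j]$. Smoothness, (14) and concavity give

$$\begin{aligned}\frac{H(X_{j+1})-H(X_j)}\beta&\ge\nabla H(X_j)\cdot(Y_j-X_j)-C\beta\\&\ge\Delta_j+U-\big(H(X_j)-LR_j\big)-C(\beta+\epsilon_N(T)).\end{aligned}$$

Average over $j<J$, and denote averages by bars. The left side tends to 0. The $\Delta_j$ are bounded martingale differences, so $\bar\Delta_J\to0$ almost surely. Also $\bar Y_J-\bar X_J=(X_J-X_0)/(\beta J)\to0$. By Jensen's inequality, and letting $U\uparrow U^*$, we have almost surely

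$$\liminf_{J\to\infty}\big[H(\bar Y_J)-L\bar R_J\big]\ge U^*-C(\beta+\epsilon_N(T)). \tag{15}$$

Fatou's lemma and Jensen's inequality now give the utility bound in (i). The backlog bound holds by the definition of a plan.

Lemma 6 gives $U_{T,B}\ge U^*-C\epsilon_N(T)$. Conversely, repeat a plan attaining $U_{T,B}$. Between repetitions, wait for mode $m_0$ while removing all customers. The mean wait is at most $c$. By the renewal-reward theorem, this stable policy has utility at least $U_{T,B}-C/T$. This proves (ii). ∎

**Remark.** The law of the mode chain need not be known. If (13) is evaluated with the empirical transition matrix, then for fixed $T$ and $B$ inequality (14) acquires an error that tends to 0 almost surely. So (15) is unchanged.

### 4.4 Networks without Corrections

Fix $\kappa\ge1$. A *passage* from $(q,m)$ to $q'$ is a policy without corrections that reaches $(q',m)$ in a time $\tau$ with $E\tau^2\le\kappa^2|q-q'|^2$.

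A *routing network* is the model of [18, Section 4.1] without the idling assumption. Its list of controls depends only on the mode. Control $k$ generates a fixed commodity vector and serves $\min(Q_n,\mu_n(k))$ customers at each node $n$. It routes them independently, to nodes or out of the network, and then adds prescribed arrivals.

**Theorem 3.** *Consider a network of Section 4.1. Suppose that either*

*(a) there is a passage from every state to every $q'\in Z_+^N$, or*

*(b) it is a routing network and there is a passage from every state to $0$.*

*Let $L=2c^2\kappa$ and $B=\lceil CT\rceil$, with $C\ge c$ as in Theorem 2. Then Lookahead GPD can be implemented without corrections, with mean backlog at most $C'T$ and utility at least $U^*-C'(\beta+\epsilon_N(T))$. The constant $C'$ is computable from $(N,N_u,c,\kappa)$. In particular, the optimal utility of stable policies without corrections equals $U^*$, and Theorem 2(ii) applies to it.*

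**Proof.** In case (b) we first show that (13) has a maximizer that makes no corrections before the end of the frame. Apply the same control at $q$ and at $q'$, and route the $i$th customer served at each node identically in both copies. At each node,

$$|(q_n-\mu_n)^+-(q'_n-\mu_n)^+|+|\min(q_n,\mu_n)-\min(q'_n,\mu_n)|=|q_n-q'_n|.$$

So a slot does not increase $|q-q'|$, and it generates the same commodities in both copies. By backward induction, the value functions without corrections and with terminal cost $L|q|$ are $L$-Lipschitz. A correction at price $L$ therefore never helps. The resulting policy has $|Q|\le cT\le B$, so it is a plan.

In either case, replace each correction move, including the final removal, by a passage, and suspend the frame while the passage lasts. A passage restores the mode, so the sequence $(Y_j,R_j)$ has the same law as before, and (15) holds.

Let $\tau_j$ be the total passage time in frame $j$. A passage replacing $\nu$ corrections has conditional mean length at most $\kappa\nu$. Since $\nu\le2B+c$, its second moment is bounded. By the martingale strong law, almost surely

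$$\limsup_{J\to\infty}\big(\bar\tau_J/T-\kappa\bar R_J\big)\le0,\qquad\tau_j/j\to0.$$

After $J$ frames, the actual average commodity is within $2c\bar\tau_J/T$ of $\bar Y_J$. Its utility is therefore at least $H(\bar Y_J)-2c^2\kappa\bar R_J-o(1)$. The utility bound follows from (15) as before.

A passage of length $\tau$ contributes at most $\tau(B+c+c\tau)$ to the sum of backlogs, and this has conditional mean at most $CT\nu$. By (14), $ER_j\le C$. So each frame contributes at most $CT^2$ in expectation. At most $t/T+1$ frames start before time $t$, which gives the backlog bound. ∎

## 5 Applications

### 5.1 A Complete Test for Robust Stability

Consider a network of Section 4.1 and ignore its commodities. The controls now represent all behaviors that we wish to cover. For a fixed discipline there is one control in each state.

Call the unit corrections and resets of the associated walk *faults*. Let $\Phi(t)$ be the number of faults in the first $t$ steps. For positive integers $K,\Lambda,T$, define

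$$\Psi_{K,\Lambda}(T)=\frac1T\max E\big[\,|Q(T)|-\Lambda\Phi(T)\,\big].$$

The maximum is over policies of the walk and over initial states with $q\ge0$ and $|q|\le T/K$. It is computed by a finite dynamic program.

The initial positions are exactly the points $\lfloor Tx\rfloor$ with $x\ge0$ and $|x|\le1/K$, and the payoff is $2\Lambda$-Lipschitz. By Theorem 1(i), there is a computable integer $C_*$ such that

$$|\Psi_{K,\Lambda}(T')-\Psi_{K,\Lambda}(T)|\le C_*\Lambda\epsilon_N(T)\quad\text{for all }T'\ge T. \tag{16}$$

**Theorem 4.** *For a network of Section 4.1, the following are equivalent.*

*(a) There is a nonnegative Lipschitz function $f$ on $Z_+^N\times M$ whose expected change in one slot without corrections is at most $-1$, under every control, at all states outside a finite set.*

*(b) There is $K$ such that $E|Q(T)|/T\to0$ along every sequence of horizons $T\to\infty$, initial states with $q\ge0$ and $|q|\le T/K$, and policies of the walk with $E\Phi(T)/T\to0$.*

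*(c) For some $K,\Lambda,T$,*

$$\Psi_{K,\Lambda}(T)+C_*\Lambda\epsilon_N(T)<\frac1{2K}.$$

*Consequently there is an algorithm that takes a network with rational transition probabilities and halts if and only if (a) holds.*

By Foster's criterion, (a) implies that the finite set is reached in finite mean time under every policy without corrections. For an irreducible chain this is positive recurrence. Condition (b) is the usual fluid criterion, strengthened to allow $o(T)$ faults.

**Proof.** *(a) implies (b).* In this part constants may depend on $f$. Let $\mathcal S_0$ be the finite set. Without faults, the mean hitting time of $\mathcal S_0$ from $(q,m)$ is at most $f(q,m)$ and at least $(|q|-C)/c$. So $|q|\le cf(q,m)+C$. Extend $f$ to $Z^N\times M$ by $f(q,m)=f(q^+,m)+|q-q^+|$. The inequality persists, and $f$ has some Lipschitz constant $k$. Take $K\ge k$.

Let $\mathcal M(t)$ be the martingale part of $f(S(t))$. Its increments are bounded. The drift of $f$ is at most $k$ at a fault, and at most $-1$ at any other step from outside $\mathcal S_0$.

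Sum the increments of $f$ after the last visit to $\mathcal S_0$ before $T$. If there is no visit, sum from time 0 and use $f(S(0))\le T+C$. In both cases

$$f(S(T))\le C+(k+1)\Phi(T)+2\max_{t\le T}|\mathcal M(t)|.$$

By Doob's inequality, $E|Q(T)|\le C\big(E\Phi(T)+\sqrt T\big)$.

*(b) implies (c).* By (b) there is $\delta>0$ such that, for all large $T$, the bound $E\Phi(T)\le\delta T$ implies $E|Q(T)|\le T/(4K)$. We always have $|Q(T)|\le(1+c)T$. Taking $\Lambda\ge(1+c)/\delta$ therefore gives $\Psi_{K,\Lambda}(T)\le1/(4K)$ for all large $T$. Since $\epsilon_N(T)\to0$, (c) follows.

*(c) implies (a).* Let $\mathcal S_0=\{(q,m):q\ge0,\ |q|<T/K\}$. For $q\ge0$ outside this set, apply (16) with $T'=K|q|$. Under every policy,

$$E\big[\,|Q(K|q|)|-\Lambda\Phi(K|q|)\,\big]\le|q|/2. \tag{17}$$

Define

$$f(s)=\sup E_s\big[\tau-2K\Lambda\Phi(\tau)\big].$$

The supremum is over policies that stay in $Z_+^N\times M$, and over bounded stopping times $\tau$ not exceeding the hitting time of $\mathcal S_0$. Taking $\tau=0$ shows $f\ge0$.

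We claim that $f(q,m)\le2K|q|$. Modify a given policy so that it makes no faults after $\tau$. Put $t_0=0$, and $t_{i+1}=t_i+K|Q(t_i)|$ as long as $t_i<\tau$. By (17), the sequence

$$2K|Q(t_i)|+t_i-2K\Lambda\Phi(t_i)$$

is a supermartingale up to the first $i$ with $t_i\ge\tau$. This index is bounded, and $\Phi(t_i)=\Phi(\tau)$ there. Optional stopping proves the claim.

Let $s\notin\mathcal S_0$. Beginning with a slot under any control gives $f(s)\ge1+Ef(S(1))$, which is the drift condition. Beginning with a fault gives $f(s)\ge f(s')-2K\Lambda$ for each adjacent $s'\in Z_+^N\times M$. If instead $s\in\mathcal S_0$, the claim gives $f(s')-f(s)\le2T+2K$. So $f$ is Lipschitz.

The algorithm searches through all triples $(K,\Lambda,T)$, with increasing numerical precision, until it verifies (c). ∎

### 5.2 The Cost of Being Unable to Idle

The high degree of the backlog bound is unavoidable, even if idling is the only assumption of [18] that is dropped.

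**Theorem 5.** *For each $n\ge1$ there is a deterministic routing network with one mode, $N=2n+2$ queues and linear utility that satisfies condition (b) of Theorem 3 and has the following property. There is $c_n>0$ such that, for all small $\epsilon$, every stable policy with utility at least $U^*-\epsilon$ has mean backlog at least $c_n\epsilon^{-n}$. This holds without corrections, and also with corrections at any price $L\ge1$.*

**Proof.** *The network.* There is a node called the dump, a node $x_0$ at level 0, and nodes $x_j,y_j$ at each level $j=1,\dots,n$. We use the same letters for queue lengths, and write $z_j$ for the number of customers at level $j$.

A control *takes* from a node if it serves one customer there and sends it out of the network. It *inspects* a node if it serves one customer there and sends it to the dump. The controls $j=0,\dots,n$ generate no commodity and act as follows.

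- Control $j$ inspects every node at the levels $i<j$.
- If $j\ge1$, it takes from $x_j$ and adds one arrival to $y_j$. Control 0 takes from $x_0$ and adds one arrival to $x_0$.
- At each level $i>j$, it takes from $y_i$ and adds one arrival to $x_i$.

One further control, the *flush*, takes from every node including the dump and generates commodity $-1$. It provides passages to 0 with $\kappa=1$. Let $H(x)=x$.

*The optimum is 0.* For an integer $K\ge1$ define words of controls. The word $W_0$ is the single control 0. The word $W_j$ consists of $K$ copies of $W_{j-1}$ followed by $K|W_{j-1}|$ copies of control $j$. Thus $|W_j|=(2K)^j$.

Run $W_n$ $K$ times from the empty state. Level $j$ never holds more than $|W_j|$ customers. For $j<n$, its content is moved to the dump once per copy of $W_{j+1}$. So at most $(n+1)|W_n|$ customers remain at the end. Flushing them and repeating gives utility at least $-(n+1)/K$, without corrections. Hence $U^*=0$.

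*Lower bound.* Constants now depend only on $n$. Take a stable policy with utility at least $-\epsilon$. Choose times tending to infinity along which $E|Q|$ is bounded and the finitely many expected time averages used below converge. Denote these limits by $\langle\cdot\rangle$.

Let $\chi(t)$ be $\nu(t)$, plus 1 if slot $t$ uses the flush or inspects a nonempty node. Call the slot *clean* if $\chi(t)=0$. There is $C_0\ge1$ such that $|Q(t+1)-Q(t)|\le C_0\chi(t)$ in every slot that is not clean. The combined rate of flushes and corrections is at most $\epsilon$, and only these remove customers from the dump. Hence $\langle\chi\rangle\le2\epsilon$.

Let $p_j$ be the frequency of control $j$. Flow balance at $y_j$ gives $p_j\le\sum_{i<j}p_i+C\epsilon$. Also $\sum_jp_j\ge1-\epsilon$. So $p_0\ge2^{-n-1}$ for small $\epsilon$. Control 0 leaves a customer at $x_0$, and therefore

$$\langle1\{z_0\ge1\}\rangle\ge2^{-n-1}.$$

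Let $K\ge2$ and $1\le j\le n$. Suppose that $z_{j-1}(t)\ge K^{j-1}$, and that $\chi$ sums to less than $K^{j-1}/C_0$ over the $2K^j$ slots starting at $t$. The quantity $z_{j-1}$ does not decrease in a clean slot, so it stays positive throughout this window. Every clean slot in the window therefore uses a control below $j$, and adds a customer to $x_j$. Thus

$$z_j(t+2K^j)\ge2K^j-2K^{j-1}\ge K^j.$$

By Markov's inequality, the assumption on $\chi$ fails with frequency at most $4C_0K\epsilon$. Consequently

$$\langle1\{z_j\ge K^j\}\rangle\ge\langle1\{z_{j-1}\ge K^{j-1}\}\rangle-4C_0K\epsilon.$$

Choose $K=\lfloor2^{-n-2}/(4C_0n\epsilon)\rfloor$. Then $\langle1\{z_n\ge K^n\}\rangle\ge2^{-n-2}$, so the mean backlog is at least $2^{-n-2}K^n$. ∎

## 6 Appendix

### 6.1 A Lemma on Caps of a Convex Set

We use Minkowski's centroid theorem [3]. If $P\subset R^D$ is a convex body with centroid $p_0$, then $p_0+(p_0-p)/D\in P$ for every $p\in P$.

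**Lemma 7.** *Let $V\subset R^D$ be compact and convex, let $v\in V$, and let $\eta>0$. There is a unit vector $w$ such that, for every $z\in V$ with $w\cdot z\ge w\cdot v-\eta$ and every $\alpha\in[0,1/D]$,*

$$\rho\big(v+\alpha(v-z),\,V\big)\le2\eta.$$

**Proof.** The set $W=\{y:\rho(v+y,V)\le\eta\}$ is a convex body with 0 in its interior. Let $P=\{p:p\cdot y\le1\text{ for all }y\in W\}$ be its polar body, with centroid $p_0$. Choose a unit vector $w$ with $p_0=\|p_0\|w$.

For $z$ as in the statement, put $y=z-v+\eta w$. Then $y\in W$ and $p_0\cdot y\ge0$. For every $p\in P$, the centroid theorem gives

$$(1+1/D)\,p_0\cdot y-p\cdot y/D\le1.$$

Hence $p\cdot(-y/D)\le1$ for all $p\in P$, which means that $-y/D\in W$. By convexity $-\alpha y\in W$. So $v+\alpha(v-z)-\alpha\eta w$ is within $\eta$ of $V$, and the claim follows. ∎
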